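\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\poly}{\mathrm{poly}}

\title{Efficient Loss Minimization Cannot\\ Guarantee Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
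B\l asiok, Gopalan, Hu, Kalai and Nakkiran showed that neural networks of nearly optimal squared loss are multicalibrated at most sizes. They asked whether a class that admits efficient loss minimization can offer such a guarantee, or whether there is a no-free-lunch theorem.

We prove a no-free-lunch theorem that covers arbitrary bounded losses. It holds already for the groups defined by $d$ binary features, where boosting reaches multicalibration error $\gamma$ in time $\poly(d,1/\gamma)$. If learning parity with noise is hard, then no loss that can be minimized in polynomial time guarantees multicalibration at inverse-polynomial optimization error, whatever the model class, the regularizer, and the map from parameters to predictors. Neither does any constant number of adaptive rounds of such minimization. For convex Lipschitz losses, and for losses that can be minimized by statistical queries, we show unconditionally that $\Omega(\log(1/\gamma))$ rounds are needed. For the squared loss we also prove a converse to the theorem of B\l asiok et al.: a hierarchy of classes whose minimizers are multicalibrated at most sizes must approximate every Boolean formula of logarithmic depth and size nearly $1/\gamma$.
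\end{abstract}

\section{Introduction}

A predictor $f:\X\to[0,1]$ estimates the probability that a point $x\in\X$ has label $y=1$ under an unknown distribution $\mD$ over $\X\times\{0,1\}$. The usual way to learn one is to fix a loss and hand it to an optimizer. This division of labor is attractive because a guarantee that follows from near-optimal loss holds no matter which optimizer is used.

Multicalibration \citep{hkrr} is a guarantee that one would like to obtain in this way. It requires the residuals of $f$ to look unbiased to every auditor from a given class, where an auditor sees both the point and its prediction.

\begin{definition}[Multicalibration \citep{hkrr,kim}]
Let $\mC$ be a class of auditors $c:\X\times[0,1]\to[-1,1]$. A predictor $f$ is $(\mC,\gamma)$-MC for $\mD$ if
\[
\bigl|\E_{(x,y)\sim\mD}\bigl[c(x,f(x))\,(y-f(x))\bigr]\bigr|\le\gamma\qquad\text{for every }c\in\mC .
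\]
\end{definition}

Since we prove lower bounds, we use a weak class of auditors. Throughout, $\X=\{-1,1\}^d$, we set $x_0=1$, and \emph{$\gamma$-MC} means $(\mC_d,\gamma)$-MC for
\[
\mC_d=\bigl\{(x,v)\mapsto x_i\,w(v)\ :\ 0\le i\le d,\ \ w:[0,1]\to[-1,1]\text{ is $1$-Lipschitz}\bigr\}.
\]
Up to a factor of two, this is smooth calibration on each of the groups $\{x:x_i=\pm1\}$. It is implied by the usual notion of multicalibration for these groups, and by multicalibration against single ReLU neurons (Remark~\ref{rem:neuron}).

\subsection{Efficient Loss Minimization and Multicalibration}

The boosting algorithm of \citet{hkrr} finds a $\gamma$-MC predictor in time $\poly(d,1/\gamma)$. It alternates $O(1/\gamma^2)$ times between auditing the current predictor and correcting it.

\citet{source} showed that this loop can be replaced by loss minimization. Call classes $\emptyset\neq\mF_0\subseteq\mF_1\subseteq\cdots$ \emph{closed under post-processing} if there is a $k$ such that, for all $f\in\mF_n$, $c\in\mC$ and $\beta\in[-1,1]$, the function $f(x)+\beta c(x,f(x))$, clipped to $[0,1]$, lies in $\mF_{n+k}$. Their Theorem~1.3 says that then, for each distribution and all but $k/\alpha$ sizes $n$, every $f\in\mF_n$ whose squared loss is within $\eps$ of the optimum over $\mF_n$ is $(\mC,\sqrt{\alpha+\eps})$-MC. Their Theorem~3.3 removes the exceptional sizes by adding the penalty $\alpha n/k$ to the loss.

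Their examples are neural networks, juntas, decision trees and branching programs, and no efficient loss minimization algorithm is known for any of them. In their Section~5 they ask whether some class gives interesting multicalibration guarantees, is closed under post-processing, and can be optimized efficiently. They also raise the possibility of a no-free-lunch theorem.

Closure under post-processing is only one route to multicalibration, and the squared loss is only one loss. One could design a surrogate loss, use a model with many output heads, or train several models and select among them. We therefore ask the question in general.

\medskip
{\bf Question 1: Is there any efficiently solvable loss minimization problem whose near-optimal solutions always give multicalibrated predictors?}
\medskip

Known results point in both directions:
\begin{itemize}
\item For multiaccuracy, where the auditors ignore $f(x)$, the answer is yes. One convex problem, $\ell_1$-regularized logistic regression, suffices \citep{lossoi}.
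\item For $\mC_d$, the squared loss over juntas with a penalty on the number of variables gives multicalibration \citep{source}. However, exhaustive search over these juntas takes time $d^{O(1/\gamma^2)}$.
\item A negative answer cannot come from the hardness of multicalibration itself, because boosting solves that problem in polynomial time.
\end{itemize}

\subsection{Our Contribution: No Free Lunch for Any Loss}

We answer Question 1 negatively. An \emph{objective} consists of an arbitrary parameter set $\Theta$ and an arbitrary per-example loss $\ell(\theta,x,y)\in[0,1]$, which may include a regularizer. An \emph{$(r,s,\eps)$-reduction} works in $r$ adaptive rounds. In each round it submits up to $s$ objectives and receives, for each one, a parameter whose expected loss is within $\eps$ of optimal. It then builds a predictor from the answers, with unlimited computation. It \emph{guarantees} $\gamma$-MC if it succeeds whichever near-optimal parameters it receives. An objective is \emph{efficient} if circuits of size $s$ can evaluate the loss and minimize it to within $\eps$ from examples. Section~\ref{sec:prelims} gives the formal definitions.

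Question 1 is about one round with one objective. We rule out any constant number of rounds, under the standard assumption that learning parity with noise (LPN) is hard for polynomial-size circuits.

\begin{theorem}\label{thm:main}
Assume that LPN is hard. For all positive integers $a$ and $r$ there is an integer $b$ such that the following holds for all large $d$. Let $\gamma=d^{-b}$, $s=(d/\gamma)^a$ and $\eps\in[1/s,1]$. Then no $(r,s,\eps)$-reduction to efficient objectives guarantees $\gamma$-MC, even when $x$ is uniformly distributed.
\end{theorem}

Estimating an expectation is itself a loss minimization problem, with loss $(\theta-\phi(x,y))^2/4$ for $\theta,\phi\in[-1,1]$. So the theorem covers pipelines that train polynomially many models of different sizes, audit them, and keep the best, as well as pipelines with a fixed number of fine-tuning or recalibration stages. For the same reason, boosting is a reduction with $O(1/\gamma^2)$ rounds and $s=\poly(d/\gamma)$. Thus some limit on the rounds is needed in the theorem, and the example of juntas shows that efficiency is needed as well.

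\paragraph{An Unconditional Version.}
No assumption is needed for convex objectives that are $s$-Lipschitz on a subset of the unit ball, in any dimension, or for objectives that can be minimized with $s$ statistical queries (SQ) of tolerance $1/s$.

\begin{theorem}\label{thm:uncond}
There is an absolute constant $c>0$ such that the following holds for all large $d$. Let $a,r$ be positive integers with $r\,a\log(2a)\le c\log d$. Let $\gamma=1/d$, $s=(d/\gamma)^a$ and $\eps\in[1/s,1]$. Then no $(r,s,\eps)$-reduction to convex or SQ-solvable objectives guarantees $\gamma$-MC, even when $x$ is uniformly distributed.
\end{theorem}

With polynomial resources, then, $\Omega(\log(1/\gamma))$ rounds are necessary. With a single round, one needs $s\ge d^{\Omega(\log d/\log\log d)}$.

\paragraph{Proof Sketch.}
We build a conditional label probability $p=\frac12+\sum_{j=1}^T\rho^jh_j$ out of $T$ ``digits.'' Digit $h_j$ is a secret sum of coordinates, multiplied by the parities of the secret sets used in all earlier digits. These parities can be read off from the value $p(x)$, so an auditor who sees the prediction can undo them. As a result, every multicalibrated predictor is close to $p$. Yet if digit $j$ is deleted, all later digits are masked by an unknown parity and look like noise.

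Now let $\opt(p)$ be the optimal value of an efficient objective. It is a concave function of $p$, and it can be estimated from examples. Hence it is flat in the direction $h_{j+1}$ when digit $j$ is absent. The distribution in which digit $j$ is present lies only $\rho^j$ away. Concavity then forces the curvature along $h_{j+1}$ at that distribution to be at most about $2\rho^j$ times the curvature along $h_j$. These factors multiply, so the curvature along the last digit is roughly $\rho^{T^2/2}$, while $\gamma$ is only $\rho^{O(T)}$. For a large constant $T$, the loss therefore pays less than $\eps$ for getting the last digits right. Each round advances by a bounded number of digits.

\subsection{A Converse for the Squared Loss}

Theorem~\ref{thm:main} concerns guarantees that hold for every near-optimal solution. For the squared loss we can treat a much weaker guarantee, namely that \emph{some} near-optimal or exactly optimal solution is multicalibrated. Even this forces the class to be very expressive.

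\begin{theorem}[Informal version of Theorem~\ref{thm:converse}]
Fix a distribution of $x$, nested classes $\mF_n$, and a regularizer. Suppose that for every distribution of the labels and all but $K$ sizes $n$, some minimizer of the regularized squared loss over $\mF_n$ is $\gamma$-MC. Then, for $n=K\cdot\poly(1/\gamma)$, the class $\mF_n$ approximates every Boolean formula of depth $O(\log(1/\gamma))$ with at most $\gamma^{-1}/\mathrm{polylog}(1/\gamma)$ leaves.
\end{theorem}

\citet{source} derive multicalibration from the ability of a class to compose post-processing steps. This theorem recovers such an ability from multicalibration, and it is unconditional. It implies that minimizing the loss over such classes is as hard as breaking pseudorandom functions in $\mathsf{NC}^1$, even to constant accuracy and even with a predictor from outside the class (Corollary~\ref{cor:prf}). In particular, this settles their question as originally posed.

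\subsection{Related Work}

The closest work is that of \citet{source}. \citet{jin} obtain multicalibration from one loss minimization over tree ensembles, under a ``loss saturation'' condition on the distribution. \citet{hansen} study empirically when trained models are already multicalibrated. General guarantees from regression oracles use many adaptive rounds \citep{lsboost,haimovich,augmented}. Existing lower bounds concern sample complexity \citep{collina}, sample complexity given oracle access to the auditors \citep{okoroafor}, or the number of oracle calls of a prescribed form \citep{imitating}. We know of no earlier lower bound against arbitrary efficiently solvable objectives.

Convex margin-based surrogates are known to fail under label noise \citep{long,dgt}, and boosting cannot be parallelized efficiently when the weak learner is a black box \citep{karbasi,lyu}. In our setting the algorithm designs the loss, and the oracle may solve any tractable problem.

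We use several known ideas. Masking a secret by a parity in order to force adaptivity is due to \citet{klnrs}. The counting argument for statistical queries is that of \citet{kearns} and \citet{bfjkmr}, and \citet{fgv} showed that such bounds extend to convex programs. Lemma~\ref{lem:identify} is an instance of the principle that multicalibration implies accuracy under a weak learning condition \citep{lsboost}. Section~\ref{sec:converse} uses a variant of the simulation of formulas by monotone branching programs \citep{blms}, and is inspired by the theorem that a closed set is invariant under the flow of a tangent vector field \citep{brezis}.

\subsection{Paper Organization}

Section~\ref{sec:prelims} contains the definitions. We prove Theorems~\ref{thm:main} and~\ref{thm:uncond} in Section~\ref{sec:main} and the converse in Section~\ref{sec:converse}; these two sections are independent. Section~\ref{sec:discussion} covers limitations and open problems.

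\section{Preliminaries}\label{sec:prelims}

For $p:\X\to[0,1]$, let $\mD_p$ be the distribution with $x\sim\mu$ and $\Pr[y=1\mid x]=p(x)$. The marginal $\mu$ is uniform except in Section~\ref{sec:converse}. We write $\E_p$ for expectation under $\mD_p$, and $\|g\|^2=\E[g(x)^2]$ for a function $g$ on $\X$.

An \emph{objective} is a nonempty set $\Theta$ together with a function $\ell:\Theta\times\X\times\{0,1\}\to[0,1]$. Polynomially bounded losses can be rescaled to this range. Define
\[
L_p(\theta)=\E_p[\ell(\theta,x,y)],\qquad \opt(p)=\inf_{\theta\in\Theta}L_p(\theta).
\]
We call $\theta$ an \emph{$\eps$-minimizer for $p$} if $L_p(\theta)\le\opt(p)+\eps$. Since $L_p(\theta)$ is affine in $p$, the function $\opt$ is concave.

\begin{definition}[Tractable objectives]\label{def:tractable}
Fix an integer $s\ge1$ and $\eps\in[1/s,1]$.
\begin{itemize}
\item An objective is \emph{efficient} if $\Theta$ is a set of bit strings, $\ell$ is computed by a Boolean circuit of size $s$, and there is a randomized circuit of size $s$, the \emph{solver}, with the following property. It maps a list of examples to an element of $\Theta$, and for every $p$, given independent examples from $\mD_p$, it outputs an $\eps$-minimizer for $p$ with probability at least $2/3$.
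\item It is \emph{convex} if $\Theta$ is a compact convex subset of the Euclidean unit ball, in any finite dimension, and every $\ell(\cdot,x,y)$ is convex and $s$-Lipschitz.
\item It is \emph{SQ-solvable} if some randomized algorithm, for every $p$, finds an $\eps$-minimizer with probability at least $2/3$ from $s$ adaptive queries. A query is a function $\phi:\X\times\{0,1\}\to[-1,1]$, and its answer may be any number within $1/s$ of $\E_p[\phi]$.
\end{itemize}
\end{definition}

\begin{definition}[Reductions to loss minimization]
An $(r,s,\eps)$-reduction is a randomized, computationally unbounded procedure that learns about $p$ only through an oracle. In each of at most $r$ rounds it submits at most $s$ objectives, chosen using the answers of earlier rounds, and the oracle returns an element of $\Theta$ for each. It then outputs a predictor. It is a reduction \emph{to} a given kind of objectives if every objective it can submit is of that kind, with the same $s$ and $\eps$. It \emph{guarantees $\gamma$-MC} if, for every $p$ and every oracle that returns only $\eps$-minimizers for $p$, its output is $\gamma$-MC for $\mD_p$ with probability at least $1/2$.
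\end{definition}

The quantifier over all $\eps$-minimizers is the one used by \citet{source}. Without it, one could take the constant loss and let the solver run boosting.

An \emph{LPN sample} with secret $S\subseteq[n]$ is a pair $(u,e\prod_{i\in S}u_i)$, where $u\in\{-1,1\}^n$ is uniform and $e$ is an independent sign that equals $-1$ with probability $1/8$. We say that \emph{LPN is hard} if every family of polynomial-size circuits has advantage $n^{-\omega(1)}$ in distinguishing LPN samples with a uniformly random secret from uniformly random pairs \citep[see][]{bfkl}.

\begin{remark}[Neural network auditors]\label{rem:neuron}
For $t,v\in[0,1]$ we have
\[
x_i\,\relu(v-t)=\relu(v-t+x_i-1)-\relu(v-t-x_i-1),
\]
and also $x_i=\relu(x_i)-\relu(-x_i)$. A $1$-Lipschitz $w$ is within $1/m$ of its interpolant $w(0)+\sum_{j=0}^{m-1}\beta_j\relu(v-j/m)$, where $|\beta_j|\le2$. Taking $m=\lceil\gamma^{-1/2}\rceil$ shows that error $\gamma$ against single neurons implies $O(\sqrt\gamma)$-MC. So, after a polynomial change in $\gamma$, our results apply to the neural network auditors of \citet{source} of every size.
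\end{remark}

\section{No Multicalibration from Efficient Loss Minimization}\label{sec:main}

We first construct the hard distributions. We then show that tractable objectives are insensitive to masked digits, and that concavity extends this to digits that are not masked.

\subsection{The Hard Distributions}

Fix integers $1\le k\le n$ and $T\ge3$ with $nT\le d$. Arrange $nT$ of the coordinates into $T$ blocks, writing $x_{j,i}$ for coordinate $i$ of block $j$. Let $\mS$ be the family of subsets of $[n]$ of size at most $k$, and let $\rho=1/(8k)$. Given \emph{secrets} $S_1,\ldots,S_T\in\mS$, define
\begin{gather*}
\chi_j(x)=\prod_{i\in S_j}x_{j,i},\qquad z_j(x)=\rho\sum_{i\in S_j}x_{j,i},\qquad h_j=\chi_1\cdots\chi_{j-1}\,z_j,\\
p_j=\frac12+\sum_{i=1}^j\rho^ih_i,\qquad q_j=\sum_{i=j}^T\rho^{i-j}h_i .
\end{gather*}
The hard distribution is $\mD_{p_T}$. The truncation $p_j$ depends only on $S_1,\ldots,S_j$, and $p_T=p_j+\rho^{j+1}q_{j+1}$ for $j<T$. Pointwise,
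\begin{equation}\label{eq:ranges}
|z_j|=|h_j|\le\tfrac18,\qquad |q_j|\le\tfrac17,\qquad |p_j-\tfrac12|\le\tfrac1{56}.
\end{equation}
These bounds ensure that every function at which we evaluate $\opt$ below takes values in $[0,1]$.

\begin{lemma}[Multicalibration identifies $p_T$]\label{lem:identify}
If $f$ is $\gamma$-MC for $\mD_{p_T}$, then $\|f-p_T\|^2\le T\gamma$.
\end{lemma}

\begin{proof}
Write $p=p_T$ and $\sigma_j=\rho^j\chi_1\cdots\chi_{j-1}$, so that $p=\frac12+\sum_j\sigma_jz_j$. We claim that
\begin{equation}\label{eq:decode}
\sum_{j=1}^T|\sigma_j(x)-\sigma_j(x')|\le2\,|p(x)-p(x')|\qquad\text{for all }x,x'\in\X.
\end{equation}
The value $z_j(x)$ determines how many coordinates in $S_j$ equal $-1$, so it determines $\chi_j(x)$. If $z_j(x)=z_j(x')$ for all $j$, the left side of \eqref{eq:decode} is therefore zero. Otherwise let $i$ be the first index with $z_i(x)\ne z_i(x')$. Then $\sigma_j(x)=\sigma_j(x')$ for $j\le i$, so the left side is at most $2\sum_{j>i}\rho^j\le\frac{16}7\rho^{i+1}$. Also $|z_i(x)-z_i(x')|\ge2\rho$, and the digits after the $i$th contribute at most $\rho^{i+1}/7$ to $p$ in absolute value. Hence $|p(x)-p(x')|\ge(2-\frac27)\rho^{i+1}$, which proves \eqref{eq:decode}.

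By \eqref{eq:decode} we can write $\sigma_j(x)=w_j(p(x))$ for functions $w_j$ on the finite range of $p$. Extend each $w_j$ to $[0,1]$, linearly between consecutive points of the range and by constants beyond its extremes. Then $|w_j|\le1$ and $\sum_j|w_j(v)-w_j(v')|\le2|v-v'|$ for all $v,v'\in[0,1]$. Define
\[
H(x,v)=\frac12+\sum_{j=1}^Tw_j(v)z_j(x).
\]
We have $H(x,p(x))=p(x)$, and $H(x,\cdot)$ is $\frac14$-Lipschitz by \eqref{eq:ranges}. So for all $x$ and $v$,
\begin{align*}
(H(x,v)-v)(p(x)-v)&=(p(x)-v)^2+\bigl(H(x,v)-H(x,p(x))\bigr)(p(x)-v)\\
&\ge\tfrac34(p(x)-v)^2 .
\end{align*}
The function $H(x,v)-v$ is the auditor $\frac12-v$ plus at most $kT$ auditors $x_{j,i}w_j(v)/2$, each with coefficient $2\rho$. Setting $v=f(x)$ and taking expectations gives
\[
\tfrac34\|p-f\|^2\le\E_p\bigl[(H(x,f(x))-f(x))(y-f(x))\bigr]\le(1+T/4)\gamma\le\tfrac34T\gamma.\qedhere
\]
\end{proof}

\subsection{Tractable Objectives Ignore Masked Digits}

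For $1\le j<T$, say that an objective \emph{leaks at level $j$} if
\begin{equation}\label{eq:leak}
\opt(p_{j-1}+2g)<\opt(p_{j-1})-4\eps\qquad\text{for some }g\in\{\pm h_{j+1},\pm q_{j+1}\}.
\end{equation}
Digit $j$ is absent from both distributions in \eqref{eq:leak}. The \emph{leak probability} of the objective is the maximum, over $j$ and over the secrets $(S_i)_{i\ne j}$, of the fraction of $S_j\in\mS$ for which it leaks at level $j$.

\begin{lemma}[Leaks are rare]\label{lem:leak}
\leavevmode
\begin{enumerate}
\item A convex or SQ-solvable objective has leak probability at most $12s^4/|\mS|$.
\item Suppose that LPN is hard, $k=n$, and $s,d\le n^{O(1)}$. Then the maximum leak probability over all efficient objectives is $n^{-\omega(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j$, the secrets other than $S=S_j$, and one of the four choices of $g$. Write $\chi_S$ for $\chi_j$. Every digit after the $j$th contains $\chi_S$ as a factor and has no other dependence on block $j$. Hence
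\[
p_{j-1}+2g=P+\chi_SQ,
\]
where $P=p_{j-1}$, $|Q|\le2/7$, and neither $P$ nor $Q$ depends on $S$ or on block $j$ of $x$. Call $S$ \emph{bad} if $\opt(P+\chi_SQ)<\opt(P)-4\eps$. By a union bound over $g$, it suffices to show that at most $3s^4$ sets are bad in the first case, and a negligible fraction in the second.

For a vector-valued $\phi(x,y)$ of Euclidean norm at most $B$, let
\[
\Delta_S\phi=\E_{P+\chi_SQ}[\phi]-\E_P[\phi]=\E\bigl[\chi_S(x)Q(x)(\phi(x,1)-\phi(x,0))\bigr].
\]
The parities $\chi_S$ are orthonormal, so Bessel's inequality gives $\sum_S\|\Delta_S\phi\|_2^2\le(4B/7)^2\le B^2$. Thus
\begin{equation}\label{eq:bessel}
\|\Delta_S\phi\|_2>1/s\quad\text{for at most $B^2s^2$ sets $S$.}
\end{equation}

\emph{Convex objectives.} Extend each $\ell(\cdot,x,y)$ to a convex $s$-Lipschitz function on the whole space, and let $\theta^*$ minimize $L_P$ over $\Theta$. By the optimality condition and the sum rule for subdifferentials, there are subgradients $\xi(x,y)$ of $\ell(\cdot,x,y)$ at $\theta^*$ with $\langle\E_P[\xi],\theta-\theta^*\rangle\ge0$ for all $\theta\in\Theta$. They have norm at most $s$. For every $\theta\in\Theta$,
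\begin{align*}
L_{P+\chi_SQ}(\theta)&\ge\E_{P+\chi_SQ}\bigl[\ell(\theta^*,x,y)+\langle\xi(x,y),\theta-\theta^*\rangle\bigr]\\
&\ge\opt(P)-|\Delta_S\ell(\theta^*,\cdot)|-2\|\Delta_S\xi\|_2 .
\end{align*}
By \eqref{eq:bessel}, this is at least $\opt(P)-3\eps$ for all but $s^2+s^4$ sets $S$.

\emph{SQ-solvable objectives.} Run the algorithm with the exact answers $\E_P[\phi]$, and let $\theta$ be its output. List the sets $S$ for which $|\Delta_S\phi|>1/s$ for one of the queries $\phi$ or for $\phi=\ell(\theta,\cdot)$. By \eqref{eq:bessel}, this random list has at most $(s+1)s^2$ entries.

Fix a bad $S$, and consider the oracle for $P+\chi_SQ$ that answers $\E_P[\phi]$ whenever this is within tolerance. If $S$ is not listed, the run with this oracle is the same as the run above. It then fails, because
\[
L_{P+\chi_SQ}(\theta)\ge\opt(P)-\eps>\opt(P+\chi_SQ)+\eps .
\]
So each bad $S$ is listed with probability at least $2/3$, and there are at most $\frac32(s+1)s^2\le3s^4$ bad sets.

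\emph{Efficient objectives.} We build a distinguisher for LPN. Given a pair $(u,\beta)$, put $u$ in block $j$ of $x$, draw the other coordinates uniformly, and set $y=1$ with probability $P(x)+\frac43\beta Q(x)$. This number lies in $[0,1]$ by \eqref{eq:ranges}. Uniform pairs become examples from $\mD_P$. Since $\E[e]=3/4$, LPN samples with secret $S$ become examples from $\mD_{P+\chi_SQ}$.

Run the solver on such examples to get $\theta$, and compute the average loss of $\theta$ on $ns^2$ fresh examples. By Hoeffding's inequality, this average is within $\eps$ of the expected loss except with probability $2e^{-2n}$. Accept if it is below a hard-wired threshold in $[\opt(P)-2\eps,\opt(P)-\eps]$.

On uniform pairs the expected loss of $\theta$ is at least $\opt(P)$, so we accept with probability at most $2e^{-2n}$. On LPN samples with a bad secret it is below $\opt(P)-3\eps$ with probability at least $2/3$. If a fraction $\nu$ of the secrets is bad, the advantage is therefore at least $\frac23\nu-2^{-\Omega(n)}$, which also accounts for sampling $y$ with $n$ bits of precision. The distinguisher has size $\poly(s,d)$, with the objective and the other secrets hard-wired. Making the worst choice of these for each $n$ shows that $\nu$ is negligible, uniformly over all choices.
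\end{proof}

\subsection{From Masked Digits to Visible Digits}

The next lemma is the main step. It uses only the concavity of $\opt$.

\begin{lemma}[Truncations have the same near-minimizers]\label{lem:chain}
Let $0\le j_0<j_1<T$ satisfy $\prod_{j=j_0+1}^{j_1}2\rho^j\le\eps$. Suppose that an objective leaks at none of the levels $j_0+1,\ldots,j_1$. Then every $(\eps/4)$-minimizer for $p_{j_1}$ is an $\eps$-minimizer for $p_T$.
\end{lemma}

\begin{proof}
Measure the curvature of $\opt$ at $p$ along $g$ by
\[
J(p;g)=\opt(p)-\tfrac12\opt(p+g)-\tfrac12\opt(p-g)\in[0,1].
\]
We claim that for $j_0<j\le j_1$ and $g\in\{h_{j+1},q_{j+1}\}$,
\begin{equation}\label{eq:decay}
J(p_j;g)\le2\rho^j\,J(p_{j-1};h_j)+2\eps .
\end{equation}
Let $t=\rho^j$, and let $\psi(\lambda)=\opt(p_{j-1}+\lambda h_j)$ for $\lambda\in[-1,1]$. The function $p_j\pm g$ is the midpoint of $p_{j-1}+2th_j$ and $p_{j-1}\pm2g$. By concavity and the absence of a leak at level $j$,
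\[
\opt(p_j\pm g)\ge\tfrac12\psi(2t)+\tfrac12\psi(0)-2\eps .
\]
Since $\opt(p_j)=\psi(t)$, it remains to show that
\[
\psi(t)-\tfrac12\psi(2t)-\tfrac12\psi(0)\le2t\bigl(\psi(0)-\tfrac12\psi(1)-\tfrac12\psi(-1)\bigr).
\]
Neither side changes when we subtract an affine function from $\psi$. Subtracting a supporting line at $0$, we may assume that $\psi(0)=0$ and $\psi\le0$. Concavity then gives $\psi(2t)\ge2t\psi(1)$. So the left side is at most $-t\psi(1)\le-t\psi(1)-t\psi(-1)$, which is the right side. This proves \eqref{eq:decay}.

Start from $J(p_{j_0};h_{j_0+1})\le1$, and apply \eqref{eq:decay} with $g=h_{j+1}$ for $j<j_1$ and with $g=q_{j+1}$ for $j=j_1$. Since $2\rho^j\le1/4$, we get
\[
J(p_{j_1};q_{j_1+1})\le\prod_{j=j_0+1}^{j_1}2\rho^j+2\eps\sum_{i\ge0}4^{-i}\le4\eps .
\]
Let $\delta=p_T-p_{j_1}=\rho^{j_1+1}q_{j_1+1}$. Concavity implies $J(p;\lambda g)\le\lambda J(p;g)$ for $\lambda\in[0,1]$, so $J(p_{j_1};\delta)\le4\rho^2\eps\le\eps/16$.

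Finally, let $\theta$ be an $(\eps/4)$-minimizer for $p_{j_1}$. Because $L_p(\theta)$ is affine in $p$,
\[
\sum_{\pm}\bigl(L_{p_{j_1}\pm\delta}(\theta)-\opt(p_{j_1}\pm\delta)\bigr)
=2\bigl(L_{p_{j_1}}(\theta)-\opt(p_{j_1})\bigr)+2J(p_{j_1};\delta)\le\eps .
\]
Both terms on the left are nonnegative, and one of them is $L_{p_T}(\theta)-\opt(p_T)$.
\end{proof}

\subsection{Proofs of the Main Theorems}

\begin{lemma}[Lower bound for $r$ rounds]\label{lem:rounds}
Let $r,m$ be positive integers and $T=2rm+1$. Suppose that $\gamma\le\rho^{4T}$ and $\eps\ge\rho^{rm^2}$. Consider an $(r,s,\eps)$-reduction to objectives with leak probability at most $\nu$. There are secrets, and an oracle returning only $\eps$-minimizers for $p_T$, such that the output is $\gamma$-MC for $\mD_{p_T}$ with probability at most $rms\nu+1/|\mS|$.
\end{lemma}

\begin{proof}
Draw the secrets independently and uniformly from $\mS$, and let $j_t=(r+t)m$ for $0\le t\le r$. In the \emph{simulated run}, we answer each objective of round $t$ by an $(\eps/4)$-minimizer for $p_{j_t}$, chosen as a fixed function of the objective and $p_{j_t}$. Condition on the coins of the reduction. By induction, the objectives of round $t$ depend only on $S_1,\ldots,S_{j_{t-1}}$. Since $j_r=T-1$, the output $f$ does not depend on $S_T$.

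Changing $S_T$ to a different set changes $z_T$ by at least $\rho$ in norm, and so changes $p_T$ by at least $\rho^{T+1}$. If $f$ were $\gamma$-MC for both choices, Lemma~\ref{lem:identify} would give $\rho^{T+1}\le2\sqrt{T\gamma}\le2\sqrt T\rho^{2T}$. This is false for $T\ge3$ and $\rho\le1/8$. So the simulated run succeeds with probability at most $1/|\mS|$.

For $j_{t-1}<j\le j_t$, the objectives of round $t$ do not depend on $S_j$, so each of them leaks at level $j$ with probability at most $\nu$. Thus, except with probability $rms\nu$, no objective of any round $t$ leaks at any of these $m$ levels. Each such level has $2\rho^j\le\rho^{rm}$, so the product over the levels of one round is at most $\rho^{rm^2}\le\eps$. By Lemma~\ref{lem:chain}, all simulated answers are then $\eps$-minimizers for $p_T$.

Let the real oracle give the simulated answer whenever that is an $\eps$-minimizer for $p_T$, and any $\eps$-minimizer otherwise. The real and simulated runs differ with probability at most $rms\nu$. So the claimed bound holds on average over the secrets, and hence for some choice of them.
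\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $m=26a$, $T=2rm+1$, $b=4T$ and $k=n=\lfloor d/(8T)\rfloor$. For large $d$ we have $d^{-1}\le\rho\le d^{-1/2}$. Hence $\gamma=d^{-4T}\le\rho^{4T}$, and
\[
\eps\ge1/s=d^{-a(8rm+5)}\ge d^{-13arm}=d^{-rm^2/2}\ge\rho^{rm^2}.
\]
Both $s$ and $d$ are polynomial in $n$, so Lemma~\ref{lem:leak} gives $\nu=n^{-\omega(1)}$. By Lemma~\ref{lem:rounds}, the success probability is at most $rms\nu+2^{-n}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uncond}]
Here $s=d^{2a}$. Take $n=\lfloor\sqrt d\rfloor$, $k=33a$ and $m=48a$. Let $\lambda=\log d/\log(8k)$, so that $\rho^\lambda=1/d$. If $c$ is small enough, the hypothesis gives $1\le r\le\lambda/(12m)$. Allowing more rounds only strengthens the claim, so we may assume that $r=\lfloor\lambda/(12m)\rfloor\ge\lambda/(24m)$.

With $T=2rm+1$ we have $4T\le12rm\le\lambda$ and $rm^2\ge2a\lambda$. Therefore $\gamma\le\rho^{4T}$ and $\eps\ge1/s\ge\rho^{rm^2}$. Since $k,T=O(\log d)$, for large $d$ we also have $k\le n$, $nT\le d$ and
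\[
|\mS|\ge(n/k)^k\ge d^{k/3}\ge d\,s^5 .
\]
By Lemmas~\ref{lem:leak} and~\ref{lem:rounds}, the success probability is at most $(12rm+1)/d=o(1)$.
\end{proof}

\begin{remark}
The proof uses multicalibration only through Lemma~\ref{lem:identify}. It therefore gives a regression problem under the uniform distribution, that of estimating $p_T$, which boosting solves in polynomial time but which, if LPN is hard, no constant number of rounds of efficient loss minimization solves. The proof also applies to randomized predictors: the inequality in Lemma~\ref{lem:identify} holds for every $v$, so by Jensen's inequality the lemma holds for the mean prediction.
\end{remark}

\section{A Converse}\label{sec:converse}

In this section $\mu$ is an arbitrary distribution on $\X$, and the loss is the squared loss. Thus $L_p(f)=\E_p[(y-f(x))^2]$, which equals $\|p-f\|^2$ plus a term that does not depend on $f$.

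Let $\emptyset\ne\mF_0\subseteq\mF_1\subseteq\cdots$ be classes of predictors, and let $R\ge0$ be a regularizer with $\inf_{f\in\mF_0}R(f)=0$. Call a size $n$ \emph{lucky for $p$} if some $f\in\mF_n$ that minimizes $L_p+R$ over $\mF_n$ to within $\gamma^2$ is $\gamma$-MC for $\mD_p$. A single regularized class is the case where all $\mF_n$ are equal. For classes closed under post-processing and $R=0$, the theorem of \citet{source} with $\alpha=\eps=\gamma^2/2$ says that each $p$ has at most $2k/\gamma^2$ unlucky sizes.

A \emph{formula} has AND and OR gates of fan-in two and literals at its leaves. We view it as a function $\varphi:\X\to\{0,1\}$.

\begin{theorem}\label{thm:converse}
Let $\gamma\in(0,1/2]$, and suppose that every $p:\X\to[0,1]$ has at most $K$ unlucky sizes. For every formula $\varphi$ with $m$ leaves and depth less than $W$, there are $n=O(Km\gamma^{-1}\log(1/\gamma))$ and $f\in\mF_n$ with
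\[
\|f-\varphi\|^2+R(f)=O\bigl(mW^4\,\gamma\log(1/\gamma)\bigr).
\]
The implied constants are absolute.
\end{theorem}

We will move $p$ slowly toward $\varphi$, always in a direction given by an auditor of the current minimizer. Multicalibration says that the residual is nearly orthogonal to such directions, so the class has to follow $p$. The value $p(x)$ acts as the memory of a program that evaluates $\varphi(x)$.

The programs we need have states $0,\ldots,W$. A \emph{collapse} sends all states in some interval to one endpoint of that interval, and fixes the other states. An \emph{instruction} applies a given collapse, either always or only when a given literal is true. A \emph{program} is a sequence of instructions.

\begin{lemma}[Formulas as programs; cf.\ \citealp{blms}]\label{lem:program}
Let $\varphi$ have $m$ leaves, and let $a,b$ be states such that $|a-b|$ exceeds the depth of $\varphi$. There is a program of at most $3m-2$ instructions that sends $a$ to $b$ if $\varphi(x)=1$ and fixes $a$ otherwise. It always fixes $b$ and every state outside the interval between $a$ and $b$.
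\end{lemma}

\begin{proof}
We use induction on the depth. For a literal, collapse the interval between $a$ and $b$ to $b$ when the literal is true. For $\varphi_1\vee\varphi_2$, run the two programs in sequence.

For $\varphi_1\wedge\varphi_2$, let $b'$ be the neighbor of $b$ on the side of $a$. First collapse the interval between $a$ and $b'$ to $b'$. Then run the programs from $b'$ to $a$ for $\neg\varphi_1$ and for $\neg\varphi_2$. These exist because De Morgan's laws preserve size and depth. A run that started at $a$ is now at $b'$ if both subformulas are true, and at $a$ otherwise. Finish by collapsing $\{b',b\}$ to $b$. Each gate adds at most two instructions, which gives the bound on the length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\sigma=1/(3W)$. We may assume that $\gamma\le\sigma/4$, since otherwise any $f\in\mF_0$ with $R(f)\le1$ satisfies the bound. Take the program of Lemma~\ref{lem:program} with $a=0$ and $b=W$, and prepend an instruction that collapses all states to $0$. The resulting program has at most $3m$ instructions and ends in state $W\varphi(x)$.

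\emph{Instructions as auditors.} Represent state $a$ by the number $a/W$. For a collapse $\pi$, define $G_\pi:[0,1]\to[0,1]$ as follows. For each state $a$, let $G_\pi(v)=\pi(a)/W$ whenever $v$ is within $\sigma$ of the segment joining $a/W$ and $\pi(a)/W$. This is consistent and leaves gaps of length $\sigma$, on which we interpolate linearly. The function $G_\pi(v)-v$ is bounded by $1$ in absolute value and is $3W$-Lipschitz.

Write the condition of an instruction as $\lambda(x)=1$, where $\lambda(x)=\pm x_i$ for some $0\le i\le d$. The identity map is a collapse too, so we can set
\[
G(x,v)=\tfrac{1+\lambda(x)}2\,G_\pi(v)+\tfrac{1-\lambda(x)}2\,G_{\mathrm{id}}(v).
\]
Then $G(x,v)-v$ is a combination of four auditors from $\mC_d$, each with coefficient $\pm3W/2$. So if $f$ is $\gamma$-MC for $\mD_p$,
\begin{equation}\label{eq:tangent}
\bigl|\E\bigl[(G(x,f(x))-f(x))(p(x)-f(x))\bigr]\bigr|\le6W\gamma .
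\end{equation}

\emph{The path.} Give each instruction a phase of $M=\lceil\gamma^{-1}\ln(1/\gamma)\rceil$ consecutive steps. Let $\tau\le3mM$ be the total number of steps, and let $G_t$ be the function $G$ of the instruction used at step $t\in\{0,\ldots,\tau-1\}$. Choose $p_0\in\mF_0$ with $R(p_0)\le\gamma^2$, and let $n_{-1}=0$. Given $p_t$, let $n_t$ be the least size that is lucky for $p_t$ and at least $n_{t-1}$. Let $f_t\in\mF_{n_t}$ be a $\gamma$-MC near-minimizer that witnesses this. For $t<\tau$, set
\[
p_{t+1}(x)=(1-\gamma)\,p_t(x)+\gamma\,G_t(x,f_t(x))\in[0,1].
\]
Since $n_t\le n_{t-1}+K$, we have $n_\tau\le(\tau+1)K$. We show that $f=f_\tau$ satisfies the theorem.

\emph{The minimizers follow the path.} Let $U_t=\|p_t-f_t\|^2+R(f_t)$. Comparing $f_0$ with $p_0$ gives $U_0\le2\gamma^2$. We have
\[
p_{t+1}-f_t=(1-\gamma)(p_t-f_t)+\gamma\bigl(G_t(\cdot,f_t)-f_t\bigr).
\]
Since $f_t\in\mF_{n_{t+1}}$, the near-optimality of $f_{t+1}$ and \eqref{eq:tangent} give
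\begin{align*}
U_{t+1}&\le\|p_{t+1}-f_t\|^2+R(f_t)+\gamma^2\\
&\le(1-\gamma)\|p_t-f_t\|^2+12W\gamma^2+\gamma^2+R(f_t)+\gamma^2\\
&\le U_t-\gamma\|p_t-f_t\|^2+14W\gamma^2 .
\end{align*}
Define $\mE(x)=\gamma\sum_{t<\tau}(p_t(x)-f_t(x))^2$. Summing over $t$ yields
\begin{equation}\label{eq:energy}
U_\tau+\E[\mE(x)]\le16W\gamma^2\tau .
\end{equation}

\emph{The path follows the program.} Fix $x$. Let $a_t$ be the state of the program on $x$ after the instruction used at step $t$. Define the ideal path by $v_0=p_0(x)$ and $v_{t+1}=(1-\gamma)v_t+\gamma a_t/W$. At the end of each phase, it is within $(1-\gamma)^M\le\gamma\le\sigma/4$ of the number representing the new state. In particular, $|v_\tau-\varphi(x)|\le\gamma$. During each phase after the first, $v_t$ therefore stays within $\sigma/4$ of the segment joining the old state and the new state. By the definition of $G_t$,
\begin{equation}\label{eq:read}
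G_t(x,v)=a_t/W\qquad\text{for all $v\in[0,1]$ with }|v-v_t|\le3\sigma/4 .
\end{equation}
This also holds in the first phase, where $G_t\equiv0$ and $a_t=0$.

Call step $t$ a \emph{misread} if $|p_t(x)-f_t(x)|>\sigma/2$, and let $N_t$ be the number of misreads before step $t$. Then $\gamma N_\tau\le4\mE(x)/\sigma^2$. Suppose first that $\mE(x)\le\sigma^3/16$, so that $\gamma N_\tau\le\sigma/4$. We show by induction that $|p_t(x)-v_t|\le\gamma N_t$. A misread increases this distance by at most $\gamma$. At any other step $|f_t(x)-v_t|\le3\sigma/4$, so by \eqref{eq:read} the distance is multiplied by $1-\gamma$. This completes the induction and gives
\begin{equation}\label{eq:deviation}
|p_\tau(x)-v_\tau|\le16\,\mE(x)/\sigma^3=432\,W^3\mE(x).
\end{equation}
If instead $\mE(x)>\sigma^3/16$, then \eqref{eq:deviation} holds because its right side exceeds $1$.

Since $|p_\tau-\varphi|\le1$, it follows that $\|p_\tau-\varphi\|^2\le\E|p_\tau-\varphi|\le432W^3\,\E[\mE(x)]+\gamma$. By \eqref{eq:energy},
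\[
\|f_\tau-\varphi\|^2+R(f_\tau)\le2U_\tau+2\|p_\tau-\varphi\|^2=O(W^4\gamma^2\tau+\gamma)=O\bigl(mW^4\gamma\log(1/\gamma)\bigr).\qedhere
\]
\end{proof}

Pseudorandom functions computable in $\mathsf{NC}^1$ exist if factoring Blum integers is hard, and also under the decisional Diffie--Hellman assumption \citep{naor}. The standard link between pseudorandomness and hardness of learning now gives the following.

\begin{corollary}\label{cor:prf}
Assume that there are pseudorandom functions in $\mathsf{NC}^1$, and let $\mu$ be uniform. For each $d$ and $\gamma$, fix classes and a regularizer that satisfy the hypothesis of Theorem~\ref{thm:converse} with $K\le\poly(d/\gamma)$. Then no algorithm running in time $\poly(d,n,1/\gamma)$ can, for every $p$, use examples from $\mD_p$ to output with probability $2/3$ a circuit $h$ satisfying
\[
L_p(h)\le\inf_{f\in\mF_n}\bigl(L_p(f)+R(f)\bigr)+\tfrac1{10}.
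\]
This applies, with $R=0$, to every hierarchy closed under post-processing by $\mC_d$, or by single neurons, with $k\le\poly(d/\gamma)$.
\end{corollary}

\begin{proof}
Each function $\varphi:\X\to\{0,1\}$ in the pseudorandom family has a formula of depth $O(\log d)$ with $\poly(d)$ leaves. By Theorem~\ref{thm:converse}, there are $\gamma=1/\poly(d)$ and $n=\poly(d)$ such that the infimum is at most $1/10$ whenever $p$ is such a $\varphi$. On examples labeled by $\varphi$, the algorithm would then find $h$ with loss at most $1/5$, with probability $2/3$.

Under a truly random function, the labels of polynomially many random points are independent fair coins, unless two of the points collide, which has negligible probability. Every $h$ has expected loss at least $1/4$ on such labels. Estimating the loss of $h$ on fresh examples thus distinguishes the two cases in polynomial time. The last sentence of the corollary follows from the theorem of \citet{source} and Remark~\ref{rem:neuron}.
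\end{proof}

\section{Discussion}\label{sec:discussion}

Our results have several limitations. They are worst-case statements, and they require the solver to work for every distribution of the labels. They concern inverse-polynomial $\gamma$; for constant $\gamma$, exhaustive search over juntas already takes polynomial time. Theorems~\ref{thm:main} and~\ref{thm:uncond} apply to expectations of a per-example loss. They do not cover objectives such as the multicalibration error itself, which is not of this form, or guarantees that require optimization error below $1/s$. Theorem~\ref{thm:converse} covers exact minimizers, but only for the squared loss.

Within these limits, the results explain why efficient algorithms with general multicalibration guarantees keep auditing their own output. An efficiently solvable objective that is fixed in advance, or revised a constant number of times, cannot take the place of this loop.

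\paragraph{Future work.}
For convex objectives with polynomial resources, the number of rounds needed lies between $\Omega(\log(1/\gamma))$ and $O(1/\gamma^2)$, and we do not know whether polylogarithmically many suffice. It is also natural to ask Question 1 for calibrated multiaccuracy \citep{lossoi}, which lies between multiaccuracy and multicalibration.

\paragraph{Risks.}
These theorems should not be read as saying that trained networks are poorly multicalibrated. Real data may be benign, and a particular optimizer such as SGD may favor multicalibrated solutions without finding a global optimum. They say that near-optimal loss on a tractable problem is not, by itself, a certificate of multicalibration. Where multicalibration matters, it should be checked directly.

\begin{thebibliography}{99}

\bibitem[Barrington et~al.(1998)]{blms}
D.~A.~M. Barrington, C.-J. Lu, P.~B. Miltersen, and S.~Skyum. Searching constant width mazes captures the $\mathsf{AC}^0$ hierarchy. In \emph{STACS}, 1998.

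\bibitem[B\l asiok et~al.(2023)]{source}
J.~B\l asiok, P.~Gopalan, L.~Hu, A.~T. Kalai, and P.~Nakkiran. Loss minimization yields multicalibration for large neural networks. arXiv:2304.09424, 2023. Also in \emph{ITCS}, 2024.

\bibitem[Blum et~al.(1993)]{bfkl}
A.~Blum, M.~Furst, M.~Kearns, and R.~Lipton. Cryptographic primitives based on hard learning problems. In \emph{CRYPTO}, 1993.

\bibitem[Blum et~al.(1994)]{bfjkmr}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

\bibitem[Brezis(1970)]{brezis}
H.~Brezis. On a characterization of flow-invariant sets. \emph{Communications on Pure and Applied Mathematics}, 23, 1970.

\bibitem[Casacuberta et~al.(2026)]{imitating}
S.~Casacuberta, P.~Gopalan, V.~Kanade, O.~Reingold, K.~Stavropoulos, and P.~Tankala. Agnostic learning by imitating. arXiv:2611.05346, 2026.

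\bibitem[Collina et~al.(2026)]{collina}
N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

\bibitem[Diakonikolas et~al.(2019)]{dgt}
I.~Diakonikolas, T.~Gouleakis, and C.~Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In \emph{NeurIPS}, 2019.

\bibitem[Feldman et~al.(2017)]{fgv}
V.~Feldman, C.~Guzm\'an, and S.~Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. In \emph{SODA}, 2017.

\bibitem[Globus-Harris et~al.(2023)]{lsboost}
I.~Globus-Harris, D.~Harrison, M.~Kearns, A.~Roth, and J.~Sorrell. Multicalibration as boosting for regression. In \emph{ICML}, 2023.

\bibitem[Globus-Harris and Livni~Navon(2026)]{augmented}
I.~Globus-Harris and I.~Livni~Navon. Augmented feature boosting for multicalibration. arXiv:2609.33891, 2026.

\bibitem[Gopalan et~al.(2023)]{lossoi}
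P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. In \emph{ITCS}, 2023.

\bibitem[Haimovich et~al.(2026)]{haimovich}
D.~Haimovich, F.~Linder, L.~Perini, N.~Tax, and M.~Vojnovi\'c. On the convergence of multicalibration gradient boosting. arXiv:2602.06773, 2026.

\bibitem[Hansen et~al.(2024)]{hansen}
D.~Hansen, S.~Devic, P.~Nakkiran, and V.~Sharan. When is multicalibration post-processing necessary? In \emph{NeurIPS}, 2024.

\bibitem[H\'ebert-Johnson et~al.(2018)]{hkrr}
\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[Jin et~al.(2025)]{jin}
H.~H. Jin, Z.~Ding, D.~D. Ngo, and Z.~S. Wu. Discretization-free multicalibration through loss minimization over tree ensembles. arXiv:2505.17435, 2025.

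\bibitem[Karbasi and Larsen(2023)]{karbasi}
A.~Karbasi and K.~G. Larsen. The impossibility of parallelizing boosting. arXiv:2301.09627, 2023.

\bibitem[Kasiviswanathan et~al.(2011)]{klnrs}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 40(3), 2011.

\bibitem[Kearns(1998)]{kearns}
M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6), 1998.

\bibitem[Kim et~al.(2022)]{kim}
M.~P. Kim, C.~Kern, S.~Goldwasser, F.~Kreuter, and O.~Reingold. Universal adaptability: Target-independent inference that competes with propensity scoring. \emph{PNAS}, 119(4), 2022.

\bibitem[Long and Servedio(2010)]{long}
P.~M. Long and R.~A. Servedio. Random classification noise defeats all convex potential boosters. \emph{Machine Learning}, 78, 2010.

\bibitem[Lyu et~al.(2024)]{lyu}
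X.~Lyu, H.~Wu, and J.~Yang. The cost of parallelizing boosting. arXiv:2402.15145, 2024.

\bibitem[Naor and Reingold(2004)]{naor}
M.~Naor and O.~Reingold. Number-theoretic constructions of efficient pseudo-random functions. \emph{Journal of the ACM}, 51(2), 2004.

\bibitem[Okoroafor(2026)]{okoroafor}
P.~Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.

\end{thebibliography}
\end{document}
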